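# Particle Descent-Ascent for Infinite-Dimensional Polyak–Łojasiewicz Games without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed equilibria of continuous zero-sum games solve minimax problems over probability measures. Liu et al. analysed gradient descent-ascent for such problems under a Polyak–Łojasiewicz (PL) condition in the Wasserstein space. They treat convex-concave objectives, regenerate all $N$ particles at every step, and obtain a statistical error of order $N^{-1/2}$. We ask: *Is the PL condition by itself enough for a finite system of interacting particles to solve the game?* We show that it is, for nonconvex-nonconcave smooth payoffs with entropic regularization.

For bilinear payoffs, and for smooth functions of feature averages, our algorithm finds a $\theta$-first-order equilibrium with $O(\theta^{-2})$ particles in place of $O(\theta^{-4})$. Its number of rounds is linear, in place of quadratic, in the condition number. Under a two-sided PL condition, the duality gap decreases geometrically to $O(1/N)$ at a constant stepsize, with no discretization bias. A lower bound shows that, up to logarithms, no algorithm estimates equilibrium averages at a better dimension-free rate.

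## 1 Introduction

Adversarial training and robust learning lead to zero-sum games that may have no pure Nash equilibrium (NE). Randomized strategies turn such a game into a minimax problem over two probability measures, which an algorithm represents by particles. Liu et al. [1] proposed a multi-step gradient descent-ascent method of this kind. Their Theorem 4.3 gives a first-order equilibrium when the maximizing player satisfies a PL condition. Their Theorem 4.5 gives linear convergence to the minimax value, up to an error $O(N^{-1/2})$, when both players do.

Three features limit these theorems. First, the variational form assumed in [1, (2.4)] makes the objective convex-concave. Second, the whole objective must be Lipschitz and smooth in the Wasserstein distance. This excludes the entropy terms that produce the PL condition in the motivating example. Third, the analysed algorithm draws new particles at each step and replays all earlier updates on them. The interacting particles used in practice are dependent and are not covered.

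Our contributions are the following. (1) We give a particle algorithm whose analysis needs no convexity, allows entropy, and replays nothing. (2) We improve the rates of both theorems (Theorems 4.3 and 4.4). (3) We show that the resulting rate for estimating equilibrium averages is optimal up to logarithms (Theorem 4.5).

The table omits logarithms, and $\kappa_1,\kappa_2$ are the players' condition numbers. Its last column applies to the payoffs in Example 2.4(a),(b), which include the periodic version of the example in [1].

| | [1], as stated there | This paper |
|---|---|---|
| Particles for a $\theta$-first-order NE | $\theta^{-4}$ | $\theta^{-2}$ |
| Rounds for a $\theta$-first-order NE | $\kappa_2^2\theta^{-2}$ | $\kappa_2\theta^{-2}$ |
| Two-sided PL, statistical error | $N^{-1/2}$ in value | $N^{-1}$ in value and duality gap |
| Two-sided PL, rounds | $\kappa_1\kappa_2^2$ | $\kappa_1\kappa_2$ |

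The hypotheses of the two papers are not nested. The statistical rate of [1] rests on representing first variations by neural networks. Ours rests on smoothness in a metric in which empirical measures converge. Wasserstein smoothness alone also suffices for our theorems, with a dimension-dependent rate.

**Related work.** For bilinear games, Lu [14] proves convergence of two-timescale mean-field Langevin dynamics. With a single timescale, convergence holds locally [20, 22] but can fail globally [16]. In discrete time, Liu, Liu, Gao and Li [13] need $O(\epsilon^{-1}\log\epsilon^{-1})$ steps of the infinite-particle dynamics.

Global finite-particle guarantees are known for bilinear games [7], for strongly convex-concave payoff kernels [3], and for convex-concave functionals on $\mathbb R^d$ [11]. The last of these concerns averaged iterates and uses $O(\epsilon^{-2})$ particles with stepsize $O(\epsilon^2)$. Cheng et al. [5] use a PL condition for a transport map that plays against a Euclidean variable. We know of no earlier finite-particle guarantee for entropy-regularized games that assumes the PL condition and no convexity.

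Three existing ideas enter our proofs.

- The particle move is the proximal sampler of Lee, Shen and Tian [12]. Its relation to proximal descent is developed in [4], and Chewi and Wibisono [6] use it to obtain stationarity in Fisher information.
- Applying a mean-field PL inequality to conditional laws of particles is due to S. Wang [23]. He treats one population with pair interactions in continuous time, and also assumes coercivity and a log-Sobolev inequality at the minimizer. We need a version for nonlinear functionals, since value functions of games are nonlinear, and we use neither extra assumption.
- In Euclidean PL games, a proximal term for the minimizing player saves a factor of the condition number [25]. Pan and Li [19] prove that the resulting order $\kappa_2\theta^{-2}$ is optimal there for deterministic first-order methods.

**Notations.** Let $\mathcal X=\mathbb R^d/(R\mathbb Z)^d$, which is the periodic setting of [1], and let $\lambda$ be its uniform probability measure. The space $\mathcal M$ of probability measures on $\mathcal X$ is compact for the Wasserstein distance $W_2$. We write $H\ge0$ for relative entropy with respect to the uniform measure, on $\mathcal X$ or on $\mathcal X^N$. The empirical measures of $x,y\in\mathcal X^N$ are $\mu_x,\nu_y$.

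We put $\langle V,\mu\rangle=\int V\,d\mu$ and $[V]=\|\nabla V\|_\infty$, so that $|\langle V,\mu-\mu'\rangle|\le[V]\,W_2(\mu,\mu')$. For a real random variable, $\|Z\|=(\mathbb EZ^2)^{1/2}$. The symbol $\lesssim$ hides a universal constant, and $C$ denotes one.

## 2 Problem Formulation

### 2.1 Entropy-Regularized Infinite-Dimensional Games

For $\tau_1,\tau_2\ge0$, consider

$$\min_{\mu\in\mathcal M}\max_{\nu\in\mathcal M}F(\mu,\nu),\qquad F(\mu,\nu)=\Phi(\mu,\nu)+\tau_1H(\mu)-\tau_2H(\nu).\tag{2.1}$$

A term with coefficient zero is omitted. The players' losses are $F_1=\Phi+\tau_1H(\mu)$ and $F_2=-\Phi+\tau_2H(\nu)$. Their gaps are

$$\mathrm{Gap}_1(\mu,\nu)=F_1(\mu,\nu)-\min F_1(\cdot,\nu),\qquad \mathrm{Gap}_2(\mu,\nu)=F_2(\mu,\nu)-\min F_2(\mu,\cdot).$$

**Assumption 2.1 (Sampling).** There is a pseudometric $\mathsf D\le W_2$ on $\mathcal M$ whose square is convex in each argument. For some $\sigma>0$ and $\alpha\in(0,1]$, and all independent points $X_1,\dots,X_n$,

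$$\mathbb E\,\mathsf D^2\Big(\frac1n\sum_i\delta_{X_i},\ \frac1n\sum_i\mathrm{Law}(X_i)\Big)\le\varepsilon_n:=\sigma^2n^{-\alpha}.$$

Taking $n=1$ and a uniform law on two points gives $\mathsf D(\delta_x,\delta_{x'})\le2\sigma$. By convexity, $\mathsf D\le2\sigma$ everywhere.

**Assumption 2.2 (Smoothness).** The payoff $\Phi$ is continuous. There are potentials $V^1_{\mu,\nu},V^2_{\mu,\nu}$ on $\mathcal X$, with $L$-Lipschitz gradients, such that

$$[V^i_{\mu,\nu}-V^i_{\mu',\nu'}]\le L\big(\mathsf D(\mu,\mu')+\mathsf D(\nu,\nu')\big),\qquad i=1,2,\tag{2.2}$$

$$\begin{aligned}|\Phi(\mu',\nu)-\Phi(\mu,\nu)-\langle V^1_{\mu,\nu},\mu'-\mu\rangle|&\le L\,\mathsf D^2(\mu,\mu'),\\ |\Phi(\mu,\nu')-\Phi(\mu,\nu)+\langle V^2_{\mu,\nu},\nu'-\nu\rangle|&\le L\,\mathsf D^2(\nu,\nu').\end{aligned}\tag{2.3}$$

These potentials play the role of the first variations $\delta\Phi/\delta\mu$ and $-\delta\Phi/\delta\nu$. We define the norm of the Wasserstein gradient in weak form:

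$$S_\tau(\mu;V)=\sup\Big\{\int(\nabla V\cdot v-\tau\operatorname{div}v)\,d\mu:\ v\in C^\infty(\mathcal X;\mathbb R^d),\ \int|v|^2d\mu\le1\Big\}.$$

When finite, it equals $\|\nabla V+\tau\nabla\log\mu\|_{L^2(\mu)}$. By definition,

$$S_\tau(\mu;V)\le S_\tau(\mu;V')+[V-V'].\tag{2.4}$$

Set $S_1(\mu,\nu)=S_{\tau_1}(\mu;V^1_{\mu,\nu})$ and $S_2(\mu,\nu)=S_{\tau_2}(\nu;V^2_{\mu,\nu})$.

**Assumption 2.3 (PL game).** For some $\xi_2\in(0,L]$, we have $S_2^2\ge2\xi_2\mathrm{Gap}_2$ on $\mathcal M\times\mathcal M$.

The game is *two-sided PL* if also $S_1^2\ge2\xi_1\mathrm{Gap}_1$ for some $\xi_1\in(0,L]$. We write $\kappa_i=L/\xi_i$.

The entropy is essential here. If $\tau_2=0$, then $S_2$ vanishes at a minimizer of $\Phi(\mu,\cdot)$, so Assumption 2.3 makes $\Phi$ independent of $\nu$. Thus a nontrivial PL game on a torus cannot be entirely smooth.

**Example 2.4.** The following claims are verified in §E.

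(a) *Bilinear payoffs.* Let $\Phi=\iint k\,d\mu\,d\nu$ with $\nabla k$ $L$-Lipschitz, and let $\tau_1,\tau_2>0$. The game is two-sided PL, with $\alpha=1$ and $\sigma^2\lesssim d\operatorname{diam}(\mathcal X)^2$. Smooth positive reference densities can be absorbed into $k$, so this covers the periodic version of [1, Example 2.4].

(b) *Feature payoffs.* Let $\Phi=\psi(\langle\varphi,\mu\rangle,\langle\varphi,\nu\rangle)$, where $\nabla\psi$ is Lipschitz. Let $\varphi$ be a Hilbert-valued, $1$-Lipschitz map with bounded second derivative and norm at most $\sigma$. Assumptions 2.1 and 2.2 hold with $\alpha=1$ and no explicit dependence on $d$. This class contains two-sided PL games that are neither convex in $\mu$ nor concave in $\nu$.

(c) *Wasserstein smoothness alone.* Suppose the first variations have $L$-Lipschitz gradients and satisfy (2.2) with $\mathsf D=W_2$. For $d\ge5$, Assumptions 2.1 and 2.2 hold with $\alpha=2/d$.

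### 2.2 Measurement of Solutions

By the Cauchy–Schwarz inequality, $S_1$ and $S_2$ dominate the first-order errors of [1, Definition 2.5]. We call a random pair a *$\theta$-IFNE* (infinite-dimensional first-order NE) if $\mathbb ES_1^2\le\theta^2$ and $\mathbb ES_2^2\le\theta^2$. The duality gap is $\mathrm{Gap}=\mathrm{Gap}_1+\mathrm{Gap}_2$, and its zeros are the Nash equilibria. Finally, put

$$g(\mu)=\max_\nu\{\Phi(\mu,\nu)-\tau_2H(\nu)\},\qquad G=g+\tau_1H,$$

$$M_G=G(\lambda)-\min G,\qquad M_H=\max_\mu\mathrm{Gap}_2(\mu,\lambda).$$

## 3 A Proximal Particle Algorithm for Infinite-Dimensional Games

### 3.1 A Descent Step for One Player

Fix $h=1/(9L)$ and an even number $N$. Given $\tau\ge0$, let $\gamma=\mathcal N(0,\tau hI)$ on $(\mathbb R^d)^N$. For anchors $z\in\mathcal X^N$ and a potential $V$ with $L$-Lipschitz gradient, define the product probability measure

$$Q_z^V(du)\ \propto\ \exp\Big(-\frac1\tau\sum_{i=1}^N\Big\{V(z_i-u_i)+\frac{|u_i|^2}{2h}\Big\}\Big)du.\tag{3.1}$$

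The sum is $8L$-strongly convex and $10L$-smooth in $u$. For $\tau=0$, let $Q_z^V$ be the point mass at its minimizer.

**Definition 3.1.** Let $\Lambda\ge L$. A functional $U:\mathcal M\to\mathbb R$ is *$\Lambda$-regular* if it has potentials $V_\mu$, with $L$-Lipschitz gradients, such that $[V_\mu-V_{\mu'}]\le\Lambda\mathsf D(\mu,\mu')$ and

$$-L\,\mathsf D^2(\mu,\mu')\le U(\mu')-U(\mu)-\langle V_\mu,\mu'-\mu\rangle\le\Lambda\,\mathsf D^2(\mu,\mu').\tag{3.2}$$

We then write $f=U+\tau H$ and $S_f(\mu)=S_\tau(\mu;V_\mu)$. We call $f$ *$\xi$-PL* if $S_f^2\ge2\xi(f-\min f)$.

A *$\delta$-accurate step* for $U$, from a random configuration $x\in\mathcal X^N$, is defined as follows.

1. Set $z=x+u$, where $u\sim\gamma$ is independent of $x$.
2. Choose a random potential $V$, with $L$-Lipschitz gradient, that is conditionally independent of $u$ given $z$.
3. Given $(z,V)$, draw $u^+\sim Q_z^V$ and set $x^+=z-u^+$.

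We require that $\|[V-V_{\mu_{x^+}}]\|\le\delta$. Define

$$\mathcal F(x)=\mathbb E\,U(\mu_x)+\frac\tau NH(\mathrm{Law}\,x),\qquad I=\frac1{Nh^2}\,\mathbb E\big|\mathbb E[u^+\mid x^+]\big|^2.$$

**Proposition 3.2 (Descent).** If $\mathcal F(x)<\infty$, a $\delta$-accurate step satisfies

$$\mathcal F(x^+)+\tfrac h2I\le\mathcal F(x)+h\delta^2.$$

*Proof.* Given in §B.2. □

The inequality contains no discretization error, and the stepsize does not depend on $\Lambda$. The second fact saves a factor $\kappa_2$ in the number of rounds.

### 3.2 Algorithm for Two Players

The potential in a step must match the configuration that the step produces. A short fixed-point loop achieves this for both players at once. Below, the $x$-particles use $\tau=\tau_1$ and the $y$-particles use $\tau=\tau_2$. Every draw uses fresh randomness.

**Algorithm 1.** *Input:* integers $N,K,T,J$.

1. Draw $x\sim\lambda^{\otimes N}$, and draw $K'$ uniformly from $\{K+1,\dots,2K\}$.
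2. Repeat $K'$ times (outer iteration):
   - Set $z=x+\mathcal N(0,\tau_1hI)$. Draw $y\sim\lambda^{\otimes N}$, and draw $T'$ uniformly from $\{T+1,\dots,2T\}$.
   - Repeat $T'$ times (inner iteration):
     - Set $w=y+\mathcal N(0,\tau_2hI)$, and then $(x,y)\leftarrow(z,w)$.
     - Repeat $J$ times (round): set $V^i=V^i_{\mu_x,\nu_y}$, draw $u\sim Q_z^{V^1}$ and $u'\sim Q_w^{V^2}$, and set $(x,y)\leftarrow(z-u,w-u')$.
3. Output $x,y$.

There are at most $4KTJ$ rounds. Each round draws $2N$ samples from $d$-dimensional log-concave densities of condition number at most $5/4$. We analyse exact draws. Standard samplers reach total variation error $\eta$ at a cost polynomial in $d$ and $\log(1/\eta)$ [8]. The resulting run can be coupled to agree with the exact one with probability at least $1-8NKTJ\eta$.

Empirical measures have infinite entropy. As in [1], the guarantees therefore concern laws from which the particles are sampled. With $z,T'$ taken from the last outer iteration, these are

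$$\widehat\mu=\mathrm{Law}(x_N\mid K',x_1,\dots,x_{N/2}),\qquad\widehat\nu=\mathrm{Law}(y_N\mid z,T',y_1,\dots,y_{N/2}).\tag{3.3}$$

Every output particle with index above $N/2$ has the corresponding conditional law. We also show that $(\mu_x,\nu_y)$ is close to $(\widehat\mu,\widehat\nu)$.

## 4 Main Results

### 4.1 Statistical Analysis

For an exchangeable configuration $x$ and $0\le k<N$, set

$$m_k=\mathrm{Law}(x_N\mid x_1,\dots,x_k),\qquad r_k=\varepsilon_{\max\{1,\min\{k,N-k\}\}}.$$

The next lemma replaces independence of the particles. Its constants do not depend on how long the particles have interacted.

**Lemma 4.1.** Let $U$ be $\Lambda$-regular and let $x$ be exchangeable.

(a) We have $\|\mathsf D(m_k,\mu_x)\|\le3\sqrt{r_k}$ and $|\mathbb EU(\mu_x)-\mathbb EU(m_k)|\le17\Lambda r_k$.

(b) If $x=x^+$ results from a $\delta$-accurate step, and the pairs $(x_i^+,u_i^+)$ are exchangeable, then

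$$\mathbb ES_f(m_k)^2\le3(I+\delta^2+9\Lambda^2r_k).$$

*Proof.* Given in §B.3. □

**Proposition 4.2.** Let $U$ be $\Lambda$-regular and $x^0\sim\lambda^{\otimes N}$. Generate $x^1,x^2,\dots$ by $\delta$-accurate steps with exchangeable pairs as in Lemma 4.1(b). Let $m_k^t$ be the conditional laws of $x^t$, and put

$$\Delta=f(\lambda)-\min f,\qquad\beta=\delta^2+\Lambda^2\varepsilon_N,\qquad A_K=\frac1K\sum_{t=K+1}^{2K}\mathbb ES_f(m^t_{N/2})^2.$$

(i) If $K\ge\log(2N)$, then $A_K\lesssim L\Delta/K+\beta$.

(ii) If $f$ is $\xi$-PL, $\kappa=L/\xi\ge1$, and $K\ge\kappa\log(2N)$, then $A_K\lesssim\xi\Delta e^{-K/(28\kappa)}+\beta$.

*Proof.* Given in §B.4. □

### 4.2 Convergence to a First-Order Equilibrium of PL Games

From now on, Algorithm 1 uses

$$J=2+\lceil\log N\rceil,\qquad T=\Big\lceil28\kappa_2\log\Big(2N+\frac{M_H}{L\varepsilon_N}\Big)\Big\rceil.\tag{4.1}$$

**Theorem 4.3.** Under Assumptions 2.1–2.3, for every $K\ge\log(2N)$,

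$$\mathbb ES_1(\widehat\mu,\widehat\nu)^2\lesssim\frac{LM_G}K+\kappa_2^2L^2\varepsilon_N,\qquad\mathbb ES_2(\widehat\mu,\widehat\nu)^2\lesssim L^2\varepsilon_N,$$

$$\mathbb E\big[\mathsf D^2(\mu_x,\widehat\mu)+\mathsf D^2(\nu_y,\widehat\nu)\big]\lesssim\varepsilon_N.$$

*Proof.* Given in §C.3. □

A $\theta$-IFNE is therefore reached with

$$N=O\big(1+(\kappa_2L\sigma/\theta)^{2/\alpha}\big)\ \text{ particles and }\ \widetilde O\big(\kappa_2(1+LM_G/\theta^2)\big)\ \text{ rounds}.$$

The number of rounds has the order that is optimal for Euclidean PL games [19]. We do not claim a lower bound on rounds in the present model.

### 4.3 Convergence to a Nash Equilibrium under the Two-Sided PL Condition

**Theorem 4.4.** Under Assumptions 2.1 and 2.2, suppose the game is two-sided PL. Let $K\ge\kappa_1\log(2N)$ and set

$$\mathrm{Err}=M_G\,e^{-K/(28\kappa_1)}+\kappa_1\kappa_2^2L\,\varepsilon_N.$$

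Then the set $\mathcal Z$ of Nash equilibria is nonempty, and

$$\mathbb E[G(\widehat\mu)-\min G]\lesssim\mathrm{Err},\qquad\mathbb E\,\mathrm{Gap}(\widehat\mu,\widehat\nu)\lesssim\mathrm{Err},$$

$$\mathbb E\inf_{(\mu^*,\nu^*)\in\mathcal Z}\big[W_2^2(\widehat\mu,\mu^*)+W_2^2(\widehat\nu,\nu^*)+\mathsf D^2(\mu_x,\mu^*)+\mathsf D^2(\nu_y,\nu^*)\big]\lesssim\frac{\kappa_2^2}{\xi_1}\mathrm{Err}.\tag{4.2}$$

*Proof.* Given in §C.3. □

For $\alpha=1$, a duality gap of $\epsilon$ is reached with $O(1+\kappa_1\kappa_2^2L\sigma^2/\epsilon)$ particles and $\widetilde O(\kappa_1\kappa_2)$ rounds. Uniqueness of the equilibrium is not assumed.

By (4.2), particle averages estimate equilibrium averages. The next theorem shows that the rate for this task is nearly optimal among all algorithms.

**Theorem 4.5.** For every $n\ge2$ there are a dimension $d\lesssim\log n$ and a finite family of smooth functions $\omega$ on $(\mathbb R/2\pi\mathbb Z)^d$ with the following properties. Let $\phi$ be the cosine of the first coordinate, and consider the games

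$$\Phi(\mu,\nu)=\langle\omega,\mu\rangle\langle\phi,\nu\rangle,\qquad\tau_1=\tau_2=1.$$

(a) Each game has a unique equilibrium $(\mu^*,\nu^*)$. It satisfies the hypotheses of Theorem 4.4 with $L=\alpha=1$, $\sigma^2=2$, $\xi_1=\xi_2=e^{-2}$, and $M_G,M_H\le1$.

(b) Consider a randomized algorithm that evaluates $\omega$ and its derivatives at no more than $n$ points in expectation on each game. On some game, its estimate of $\langle\phi,\nu^*\rangle$ has mean squared error $\gtrsim1/(n\log^6n)$.

(c) Algorithm 1 attains mean squared error $\lesssim(\log^3n)/n$ on every game, with $O(n)$ evaluations in expectation.

*Proof.* Given in §D. □

## References

[1] Liu, L., Zhang, Y., Yang, Z., Babanezhad, R. and Wang, Z. Infinite-dimensional game optimization via variational transport.

[2] Bauerschmidt, R., Bodineau, T. and Dagallier, B. (2025). A criterion on the free energy for log-Sobolev inequalities in mean-field particle systems. Preprint.

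[3] Cai, Y., Mitra, S., Wang, X. and Wibisono, A. On the convergence of min-max Langevin dynamics and algorithm. arXiv:2412.20471.

[4] Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.

[5] Cheng, X., Xie, Y., Zhu, L. and Zhu, Y. Worst-case generation via minimax optimization in Wasserstein space. arXiv:2512.08176.

[6] Chewi, S. and Wibisono, A. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859.

[7] Ding, S., Dong, H., Fang, C., Lin, Z. and Zhang, T. PAPAL: A provable particle-based primal-dual algorithm for mixed Nash equilibrium. arXiv:2303.00970.

[8] Dwivedi, R., Chen, Y., Wainwright, M. and Yu, B. (2019). Log-concave sampling: Metropolis–Hastings algorithms are fast. *JMLR* 20.

[9] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.

[10] Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46.

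[11] Kim, J., Yamamoto, K., Oko, K., Yang, Z. and Suzuki, T. (2024). Symmetric mean-field Langevin dynamics for distributional minimax problems. *ICLR*.

[12] Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

[13] Liu, Z., Liu, F., Gao, R. and Li, S. (2025). Convergence of mean-field Langevin stochastic descent-ascent for distributional minimax optimization. *ICML*.

[14] Lu, Y. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: A mean-field perspective. arXiv:2212.08791.

[15] Monmarché, P. Equivalence between $N$-particle log-Sobolev inequalities and non-linear Łojasiewicz inequalities for a class of mean field systems. arXiv:2609.06574.

[16] Mourrat, J.-C. and Pillaud-Vivien, L. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134.

[17] Nouiehed, M., Sanjabi, M., Huang, T., Lee, J. D. and Razaviyayn, M. (2019). Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*.

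[18] Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.

[19] Pan, S. and Li, J. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799.

[20] Seo, G., Shin, M., Monmarché, P. and Choi, B. Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564.

[21] van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

[22] Wang, G. and Chizat, L. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999.

[23] Wang, S. Large-scale concentration and relaxation for mean-field Langevin particle systems. arXiv:2508.16428.

[24] Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25.

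[25] Yang, J., Orvieto, A., Lucchi, A. and He, N. (2022). Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*.

## A Consequences of the PL Condition

Let $U$ be regular and $f=U+\tau H$. Then $f$ is lower semicontinuous and attains its minimum. Suppose $f(m)<\infty$ and $v$ is smooth. The measure $m_t=(\mathrm{id}-tv)_\sharp m$ satisfies $W_2(m,m_t)\le|t|\,\|v\|_{L^2(m)}$. By (3.2) and the change-of-variables formula,

$$f(m_t)=f(m)-t\int(\nabla V_m\cdot v-\tau\operatorname{div}v)\,dm+O(t^2).\tag{A.1}$$

In particular, $S_f$ vanishes at minimizers. These remarks apply to $F_1(\cdot,\nu)$ and $F_2(\mu,\cdot)$.

### A.1 Error Bound

The following lemma uses the standard argument based on Ekeland's principle.

**Lemma A.1.** If $f$ is $\xi$-PL, every $\mu$ is within $W_2$-distance $S_f(\mu)/\xi$ of a minimizer.

*Proof.* We may assume $S_f(\mu)<\infty$. Let $\Theta=(f-\min f)^{1/2}$ and $0<r<\sqrt{\xi/2}$. Choose a minimizer $m$ of $\Theta+rW_2(\mu,\cdot)$. Then $\Theta(m')\ge\Theta(m)-rW_2(m,m')$ for all $m'$.

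If $\Theta(m)>0$, then (A.1) gives $S_f(m)\le2r\Theta(m)<\sqrt{2\xi}\,\Theta(m)$, which contradicts the PL inequality. Hence $m$ minimizes $f$, and

$$rW_2(\mu,m)\le\Theta(\mu)\le S_f(\mu)/\sqrt{2\xi}.$$

Let $r\uparrow\sqrt{\xi/2}$ and use compactness of the set of minimizers. □

### A.2 Danskin-type Lemma

The next lemma adapts [17] and [1, Lemmas E.4 and F.1]. A *best response* to $\mu$ is a minimizer of $F_2(\mu,\cdot)$.

**Lemma A.2.** The functional $g$ is $2\kappa_2L$-regular. Up to an additive constant, its potential is $V^g_\mu=V^1_{\mu,\nu}$ for any best response $\nu$. For all $\mu,\nu$,

$$[V^1_{\mu,\nu}-V^g_\mu]\le\kappa_2S_2(\mu,\nu).\tag{A.2}$$

In a two-sided PL game, $G$ is $\xi_1$-PL.

*Proof.* Let $\nu$ be a best response to $\mu$, and write $\mathsf D=\mathsf D(\mu,\mu')$. Since $S_2(\mu,\nu)=0$, (2.2) and (2.4) give $S_2(\mu',\nu)\le L\mathsf D$. Therefore $0\le\mathrm{Gap}_2(\mu',\nu)\le\kappa_2L\mathsf D^2/2$. The identity

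$$g(\mu')-g(\mu)=\Phi(\mu',\nu)-\Phi(\mu,\nu)+\mathrm{Gap}_2(\mu',\nu)\tag{A.3}$$

and (2.3) now give (3.2), with potential $V^1_{\mu,\nu}$ and $\Lambda=2\kappa_2L$. Moreover, by Lemma A.1, some best response $\nu'$ to $\mu'$ has $W_2(\nu,\nu')\le\kappa_2\mathsf D$. Thus

$$[V^1_{\mu,\nu}-V^1_{\mu',\nu'}]\le2\kappa_2L\,\mathsf D.\tag{A.4}$$

Let $V,\widetilde V$ be the potentials given by two best responses to $\mu$. By (3.2), $\langle V-\widetilde V,\mu'-\mu\rangle=O(W_2^2(\mu,\mu'))$. Taking $\mu'=(\mathrm{id}-tv)_\sharp\mu$ shows that $\nabla V=\nabla\widetilde V$ $\mu$-almost everywhere. If $\mu$ has full support, the gradients agree everywhere. For general $\mu$, apply (A.4) to both responses with $\mu'$ of full support, and let $\mu'\to\mu$.

Thus $\nabla V^g_\mu$ is well defined, and (A.4) completes the proof of regularity. Inequality (A.2) follows from Lemma A.1 and (2.2).

Finally, for a best response $\nu$ to $\mu$, (A.3) gives

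$$G(\mu)-G(\mu')\le F_1(\mu,\nu)-F_1(\mu',\nu)\le\mathrm{Gap}_1(\mu,\nu).$$

Since $S_G(\mu)=S_1(\mu,\nu)$, the PL inequality of the first player passes to $G$. □

## B Proofs for One Player

### B.1 The Proximal Kernel

Fix $z$. For a law $\eta$ on $(\mathbb R^d)^N$, let $\overline\eta\in\mathcal M$ be the average of the laws of $z_i-u_i$ under $u\sim\eta$. Define

$$c(\eta)=\frac\tau N\mathrm{KL}(\eta\|\gamma)\quad\text{if }\tau>0,\qquad c(\eta)=\frac{\mathbb E_\eta|u|^2}{2hN}\quad\text{if }\tau=0.$$

Put $\overline W(\eta,\eta')=W_2(\eta,\eta')/\sqrt N$. Selecting a uniformly random coordinate in a coupling shows that $W_2(\overline\eta,\overline{\eta'})\le\overline W(\eta,\eta')$.

**Lemma B.1.** Let $Q=Q_z^V$ and $Q'=Q_z^{V'}$. Whenever $c(\eta)<\infty$,

$$\langle V,\overline\eta-\overline Q\rangle+c(\eta)-c(Q)\ge4L\,\overline W^2(\eta,Q).\tag{B.1}$$

Moreover,

$$\overline W(Q,Q')\le[V-V']/(8L).\tag{B.2}$$

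*Proof.* For $\tau>0$, the left side of (B.1) equals $(\tau/N)\mathrm{KL}(\eta\|Q)$. Talagrand's inequality [18] states that $\mathrm{KL}(\eta\|Q)\ge(a/2)W_2^2(\eta,Q)$ if $Q$ is $a$-strongly log-concave. Here $a=8L/\tau$. For $\tau=0$, (B.1) is strong convexity.

Adding (B.1) for $(V,\eta=Q')$ and for $(V',\eta=Q)$ gives

$$8L\,\overline W^2(Q,Q')\le\langle V-V',\overline{Q'}-\overline Q\rangle\le[V-V']\,\overline W(Q,Q').\qquad\square$$

### B.2 Proof of Proposition 3.2

Let $\eta_z=\mathrm{Law}(u\mid z)=\mathrm{Law}(u\mid z,V)$ and $Q=Q_z^V$.

*Entropy.* Suppose $\tau>0$. The bijection $(x,u)\mapsto(x+u,u)$ preserves $\lambda^{\otimes N}\otimes\gamma$. The chain rule for relative entropy therefore gives

$$H(\mathrm{Law}\,x)=H(\mathrm{Law}\,z)+\mathbb E\,\mathrm{KL}(\eta_z\|\gamma).$$

Apply the same bijection to $(x^+,u^+)$. Since $\mathrm{Law}(u^+\mid z)=\mathbb E[Q\mid z]$, convexity gives

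$$H(\mathrm{Law}\,x^+)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(u^+\mid x^+)\,\|\,\gamma\big)\le H(\mathrm{Law}\,z)+\mathbb E\,\mathrm{KL}(Q\|\gamma).$$

A law with mean $b$ has relative entropy at least $|b|^2/(2\tau h)$ with respect to $\gamma$. Subtracting the two displays, we obtain

$$\frac\tau N\big(H(\mathrm{Law}\,x^+)-H(\mathrm{Law}\,x)\big)+\frac h2I\le\mathbb E[c(Q)-c(\eta_z)].\tag{B.3}$$

If $\tau=0$, then $c(\eta_z)=0$ and (B.3) is Jensen's inequality.

*Energy.* Given $(z,V)$, couple $u\sim\eta_z$ and $u^+\sim Q$ optimally. This changes neither $\mathrm{Law}(x)$ nor $\mathrm{Law}(V,x^+)$. Put $s^2=\mathbb E\overline W^2(\eta_z,Q)$, so that $\|W_2(\mu_x,\mu_{x^+})\|\le s$. The lower bound in (3.2), expanded at $\mu_{x^+}$, gives

$$\begin{aligned}\mathbb E[U(\mu_{x^+})-U(\mu_x)]&\le\mathbb E\langle V_{\mu_{x^+}},\mu_{x^+}-\mu_x\rangle+Ls^2\\&\le\mathbb E\langle V,\overline Q-\overline{\eta_z}\rangle+\delta s+Ls^2.\end{aligned}$$

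Add (B.3) and use (B.1):

$$\mathcal F(x^+)-\mathcal F(x)+\frac h2I\le\delta s-3Ls^2\le\frac{\delta^2}{12L}\le h\delta^2.\qquad\square$$

### B.3 Proof of Lemma 4.1

(a) We first compare sampling with and without replacement, following Hoeffding [9]. Fix a configuration and draw $n\le N$ independent uniform labels. Complete the set of distinct labels, uniformly at random, to a set $\Sigma$ of size $n$. By symmetry, $\Sigma$ is a uniform $n$-subset, and each drawn label is uniform on $\Sigma$ given $\Sigma$.

The empirical measure over $\Sigma$ is thus a conditional expectation of the empirical measure of $n$ independent samples from $\mu_x$. By Jensen's inequality, its mean squared $\mathsf D$-distance from $\mu_x$ is at most $\varepsilon_n$.

Let $k\ge1$. Write $\mu_{\le k}$ and $\mu_{>k}$ for the empirical measures of the first $k$ particles and of the others. By exchangeability and the preceding comparison,

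$$\|\mathsf D(\mu_{\le k},\mu_x)\|\le\sqrt{r_k},\qquad\|\mathsf D(\mu_{>k},\mu_x)\|\le\sqrt{r_k}.$$

Exchangeability also gives $m_k=\mathbb E[\mu_{>k}\mid x_1,\dots,x_k]$. Hence

$$\|\mathsf D(m_k,\mu_{\le k})\|\le\|\mathsf D(\mu_{>k},\mu_{\le k})\|\le2\sqrt{r_k}.$$

It follows that $\|\mathsf D(m_k,\mu_x)\|\le3\sqrt{r_k}$ and $\|\mathsf D(m_k,\mu_{>k})\|\le4\sqrt{r_k}$. For $k=0$, these two bounds follow from $\mathsf D\le2\sigma$, with $\mu_{>0}=\mu_x$.

Now expand $U(\mu_{>k})$ by (3.2), once at $\mu_x$ and once at $m_k$. Both linear terms have mean zero, because $\mathbb E[\mu_{>k}\mid\mu_x]=\mu_x$ and $\mathbb E[\mu_{>k}\mid x_1,\dots,x_k]=m_k$. The expected remainders have absolute value at most $\Lambda r_k$ and $16\Lambda r_k$. This proves (a).

(b) Given $(z,V)$, the coordinates of $u^+$ are independent. For a smooth field $v$, integration by parts in $u_N^+$ gives

$$\mathbb E\big[v(x_N^+)\cdot\big(\nabla V(x_N^+)-u_N^+/h\big)-\tau\operatorname{div}v(x_N^+)\ \big|\ z,V,x_1^+,\dots,x_k^+\big]=0.$$

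For $\tau=0$, this is the optimality condition for the minimizer in (3.1). Put $b=\mathbb E[u_N^+\mid x^+]/h$, and let $\mathbb E_k$ denote expectation given $x_1^+,\dots,x_k^+$. Then

$$\int(\nabla V_{m_k}\cdot v-\tau\operatorname{div}v)\,dm_k=\mathbb E_k\big[v(x_N^+)\cdot\big(\nabla(V_{m_k}-V)(x_N^+)+b\big)\big].$$

Almost surely this holds for a countable $C^1$-dense set of fields, and hence for all smooth fields. By the Cauchy–Schwarz inequality,

$$S_f(m_k)^2\le\mathbb E_k\Big[\big(|b|+[V-V_{\mu_{x^+}}]+\Lambda\mathsf D(\mu_{x^+},m_k)\big)^2\Big].$$

Exchangeability gives $\mathbb E|b|^2=I$. Taking expectations and using (a) proves (b). □

### B.4 Proof of Proposition 4.2

Write $\ell=\log(2N)$ and $\mathcal E_t=\mathcal F(x^t)-\min f$. Let $I_t$ be the value of $I$ for the step that produces $x^t$. Since $\varepsilon_n\le(N/n)\varepsilon_N$ for $n\le N$,

$$r_{N/2}\le2\varepsilon_N,\qquad\frac1N\sum_{k<N}r_k\lesssim\ell\varepsilon_N.$$

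By the chain rule and exchangeability,

$$H(\mathrm{Law}\,x^t)=\sum_{k<N}\mathbb EH(m_k^t).\tag{B.4}$$

We have the three bounds

$$\mathcal E_0\le\Delta+\Lambda\varepsilon_N,\qquad\mathcal E_t\ge-C\Lambda\ell\varepsilon_N,\qquad\mathcal E_t+\tfrac h2I_t\le\mathcal E_{t-1}+h\delta^2.\tag{B.5}$$

The first follows from (3.2) at $\lambda$. The second follows from (B.4), Lemma 4.1(a), and $f(m_k^t)\ge\min f$. The third is Proposition 3.2.

Sum the third bound over $t=s+1,\dots,2K$ and apply Lemma 4.1(b) with $k=N/2$. For $s\in\{0,K\}$ and $K\ge\ell$, this gives

$$A_K\lesssim\frac LK\big(\max\{\mathcal E_s,0\}+\Lambda\ell\varepsilon_N\big)+\beta\lesssim\frac LK\max\{\mathcal E_s,0\}+\beta.\tag{B.6}$$

Taking $s=0$ proves (i).

For (ii), note that $(m_k^t)_k$ is a martingale. Hence $\mathbb EH(m_k^t)$ is nondecreasing in $k$, and its average over all $k$ is at most its average over $k\ge N/2$. By (B.4), both parts of Lemma 4.1, and the PL inequality at each $m_k^t$,

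$$\mathcal E_t\le\frac2N\sum_{k=N/2}^{N-1}\big(\mathbb Ef(m_k^t)-\min f+17\Lambda r_k\big)\le\frac{3I_t}{2\xi}+\frac{C\ell\beta}\xi.$$

Together with (B.5), this yields

$$(1+\xi h/3)\,\mathcal E_t\le\mathcal E_{t-1}+Ch\ell\beta.$$

Here $\xi h/3=1/(27\kappa)$, and $\log(1+1/(27\kappa))\ge1/(28\kappa)$. Iterating gives

$$\mathcal E_K\le\Delta e^{-K/(28\kappa)}+C\ell\beta/\xi.$$

Insert this in (B.6) with $s=K$, and use $L/K\le\xi/\ell$. □

## C Proof of Convergence for the Game

### C.1 The Game with Fixed Anchors

Fix $z$, and use the notation of §B.1 with $\tau=\tau_1$. By (B.2) and (2.2), the map $\mu\mapsto\overline{Q_z^{V^1_{\mu,\nu}}}$ is a $1/8$-contraction for $W_2$. Denote its fixed point by $\mu[\nu]$ and the corresponding law (3.1) by $Q[\nu]$. The same estimates give

$$W_2(\mu[\nu],\mu[\nu'])\le\mathsf D(\nu,\nu')/7.\tag{C.1}$$

Define $\Psi(\nu)=\inf_\eta\{\Phi(\overline\eta,\nu)+c(\eta)\}$.

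**Lemma C.1.** The functional $-\Psi$ is $2L$-regular, with potentials $V^2_{\mu[\nu],\nu}$. The functional $f_z=-\Psi+\tau_2H$ is $\xi_2$-PL, and $f_z(\lambda)-\min f_z\le M_H$.

*Proof.* Let $c(\eta)<\infty$, $s=\overline W(\eta,Q[\nu])$, and $\mathsf D=\mathsf D(\nu,\nu')$. By (2.3), (2.2) and (B.1),

$$\begin{aligned}&\Phi(\overline\eta,\nu')+c(\eta)-\Phi(\mu[\nu],\nu')-c(Q[\nu])\\&\qquad\ge\langle V^1_{\mu[\nu],\nu'},\overline\eta-\mu[\nu]\rangle-Ls^2+c(\eta)-c(Q[\nu])\\&\qquad\ge3Ls^2-L\mathsf Ds\ \ge\ -L\mathsf D^2/12.\end{aligned}$$

Taking $\nu'=\nu$ shows that $Q[\nu]$ attains $\Psi(\nu)$. For general $\nu'$, it follows that

$$-\frac L{12}\mathsf D^2\le\Psi(\nu')-\Psi(\nu)-\big(\Phi(\mu[\nu],\nu')-\Phi(\mu[\nu],\nu)\big)\le0.\tag{C.2}$$

With (2.3), this gives (3.2) for $-\Psi$ with $\Lambda=2L$. The required bound on differences of potentials follows from (C.1) and (2.2).

The upper bound in (C.2) gives $f_z(\nu)-\min f_z\le\mathrm{Gap}_2(\mu[\nu],\nu)$. Since $S_{f_z}(\nu)=S_2(\mu[\nu],\nu)$, the remaining claims follow. □

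### C.2 Convergence for the Maximizing Player

**Lemma C.2.** Condition on the anchors $z$ of an outer iteration. Let $(x,y)$ be its final configuration, and let $(x',y')$ be the configuration before its last round. Define $\widehat\nu$ for this iteration as in (3.3). Then

$$\|\mathsf D(\nu_y,\widehat\nu)\|\lesssim\sqrt{\varepsilon_N},\qquad\|S_2(\mu_x,\widehat\nu)\|\lesssim L\sqrt{\varepsilon_N},$$

$$\big\|[V^1_{\mu_{x'},\nu_{y'}}-V^g_{\mu_x}]\big\|\lesssim\kappa_2L\sqrt{\varepsilon_N}.$$

*Proof.* *Step 1: the rounds.* Consider any inner iteration, and condition also on $w$. Define

$$\Gamma(\mu,\nu)=\Big(\overline{Q_z^{V^1_{\mu,\nu}}},\ \overline{Q_w^{V^2_{\mu,\nu}}}\Big).$$

By (B.2), the sum of the $W_2$-distances between two images is at most one quarter of the sum of the $\mathsf D$-distances between the arguments. Thus $\Gamma$ has a unique fixed point $(\mu^\circ,\nu^\circ)$, and $\mu^\circ=\mu[\nu^\circ]$.

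Let $e_j$ be $\|\mathsf D(\mu_x,\mu^\circ)+\mathsf D(\nu_y,\nu^\circ)\|$ for the configuration after $j$ rounds. Given that configuration, the new particles are independent, and their average laws are $\Gamma(\mu_x,\nu_y)$. Assumption 2.1 gives

$$e_{j+1}\le e_j/4+2\sqrt{\varepsilon_N},\qquad e_0\le4\sigma.$$

By (4.1), $e_{J-1},e_J\le4\sqrt{\varepsilon_N}$. Using (C.1), the last two configurations of every inner iteration satisfy

$$\big\|\mathsf D(\mu_{x'},\mu_x)+\mathsf D(\nu_{y'},\nu_y)+\mathsf D(\mu_x,\mu[\nu_y])\big\|\lesssim\sqrt{\varepsilon_N}.\tag{C.3}$$

This also holds at the independent random index $T'$.

*Step 2: the inner iterations.* The last potential used for $y$ in an inner iteration is $V^2_{\mu_{x'},\nu_{y'}}$. It depends only on $z$, $w$ and fresh randomness. By (C.3),

$$\big\|[V^2_{\mu_{x'},\nu_{y'}}-V^2_{\mu[\nu_y],\nu_y}]\big\|\lesssim L\sqrt{\varepsilon_N}.$$

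Given $z$, each inner iteration is therefore a $\delta$-accurate step for $-\Psi$, with $\delta\lesssim L\sqrt{\varepsilon_N}$. The required exchangeability holds because the algorithm treats the labels of $y$ symmetrically.

Lemma C.1 and Proposition 4.2(ii) now give

$$\mathbb ES_2(\mu[\widehat\nu],\widehat\nu)^2\lesssim\xi_2M_He^{-T/(28\kappa_2)}+L^2\varepsilon_N\lesssim L^2\varepsilon_N.$$

Lemma 4.1(a), applied for each value of $T'$, gives the first claim. By (C.1) and (C.3), we then have $\|\mathsf D(\mu_x,\mu[\widehat\nu])\|\lesssim\sqrt{\varepsilon_N}$. The second claim follows from (2.2) and (2.4).

*Step 3: the outer potential.* By (2.2) and (A.2),

$$[V^1_{\mu_{x'},\nu_{y'}}-V^g_{\mu_x}]\le L\,\mathsf D(\mu_{x'},\mu_x)+L\,\mathsf D(\nu_{y'},\widehat\nu)+\kappa_2S_2(\mu_x,\widehat\nu).$$

The third claim follows from the first two and (C.3). □

### C.3 Proofs of Theorems 4.3 and 4.4

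Once $z$ is formed, an outer iteration uses only $z$ and fresh randomness. It also treats the labels of $x$ symmetrically. By Lemmas A.2 and C.2, it is a $\delta$-accurate step for $g$, with $\Lambda=2\kappa_2L$ and $\delta\lesssim\kappa_2L\sqrt{\varepsilon_N}$. Proposition 4.2 therefore applies with

$$f=G,\qquad\Delta=M_G,\qquad\beta\lesssim\kappa_2^2L^2\varepsilon_N,\qquad A_K=\mathbb ES_G(\widehat\mu)^2.$$

*Proof of Theorem 4.3.* Lemma 4.1(a) gives $\|\mathsf D(\mu_x,\widehat\mu)\|\lesssim\sqrt{\varepsilon_N}$, and Lemma C.2 gives the same bound for $\mathsf D(\nu_y,\widehat\nu)$. By (2.2), (2.4) and (A.2),

$$\begin{aligned}S_2(\widehat\mu,\widehat\nu)&\le S_2(\mu_x,\widehat\nu)+L\,\mathsf D(\mu_x,\widehat\mu),\\S_1(\widehat\mu,\widehat\nu)&\le S_G(\widehat\mu)+\kappa_2S_2(\widehat\mu,\widehat\nu).\end{aligned}\tag{C.4}$$

Apply Lemma C.2 to the first line and Proposition 4.2(i) to the second. □

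*Proof of Theorem 4.4.* By Lemma A.2, $G$ is $\xi_1$-PL. Proposition 4.2(ii) and (C.4) give

$$\mathbb ES_G(\widehat\mu)^2+\mathbb ES_1(\widehat\mu,\widehat\nu)^2\lesssim\xi_1\mathrm{Err},\qquad\mathbb ES_2(\widehat\mu,\widehat\nu)^2\lesssim L^2\varepsilon_N.$$

The PL inequalities for $G$, $F_1$ and $F_2$ now give the bounds on the value and on the duality gap.

Let $\mu^*$ minimize $G$, and let $\nu^*$ be any best response to it. Then $S_1(\mu^*,\nu^*)=S_G(\mu^*)=0$, so $\mathrm{Gap}_1(\mu^*,\nu^*)=0$. Hence every such pair is a Nash equilibrium. By Lemma A.1, we can choose one with

$$W_2(\widehat\mu,\mu^*)\le\frac{S_G(\widehat\mu)}{\xi_1},\qquad W_2(\widehat\nu,\nu^*)\le\frac{S_2(\widehat\mu,\widehat\nu)+LW_2(\widehat\mu,\mu^*)}{\xi_2}.$$

These bounds, the last bound of Theorem 4.3, and $\varepsilon_N\le\mathrm{Err}/\xi_1$ imply (4.2). □

## D Proof of the Lower Bound

We prove Theorem 4.5 with the classical hidden-sign construction from numerical integration, which goes back to Bakhvalov.

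Choose $d$ with $2n\le2^d<4n$. Let $\chi:\mathbb R\to[0,1]$ be smooth and $\pi$-periodic, equal to $0$ near $\pi\mathbb Z$ and to $1$ at distance at least $1/d$ from $\pi\mathbb Z$. We may require $|\chi'|\lesssim d$ and $|\chi''|\lesssim d^2$. Set

$$\varrho(x)=c_0d^{-3}\prod_{i=1}^d\chi(x^{(i)}).$$

Divide the torus into $2^d$ cubes of side $\pi$ with vertices in $(\pi\mathbb Z)^d$. For signs $s_j\in\{\pm1\}$, let $\omega=s_j\varrho$ on cube $j$. For a small universal $c_0$, the function $\omega$, its gradient and its Hessian have norm at most $1$. By Bernoulli's inequality, $\langle\varrho,\lambda\rangle\ge c_0(1-2/\pi)d^{-3}$.

(a) Take $\mathsf D(\mu,\mu')=\max\{|\langle\omega,\mu-\mu'\rangle|,|\langle\phi,\mu-\mu'\rangle|\}$. Assumptions 2.1 and 2.2 then hold with the stated constants, and $|\Phi|\le1$ together with $\Phi(\cdot,\lambda)=0$ gives $M_G,M_H\le1$.

The log-Sobolev inequality on the torus and the Holley–Stroock lemma [10] give, for $p\propto e^{-V/\tau}\lambda$,

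$$S_\tau(\mu;V)^2\ge2\tau^2(2\pi/R)^2e^{-\operatorname{osc}(V)/\tau}\,\mathrm{KL}(\mu\|p).\tag{D.1}$$

For a bilinear payoff, each player's gap equals the corresponding $\tau\,\mathrm{KL}(\cdot\|p)$. Since $\operatorname{osc}(V^i)\le2$, we may take $\xi_i=e^{-2}$. The equilibrium is unique by strict convexity of $H$.

(b) Let $\bar s=2^{-d}\sum_js_j$, $a=\langle\omega,\mu^*\rangle$, and $b=\langle\phi,\nu^*\rangle$. At equilibrium, $\mu^*\propto e^{-b\omega}$ and $\nu^*\propto e^{a\phi}$. Writing $\langle\cdot\rangle$ for the $\lambda$-average, we get $a=A(\bar s,b)$ and $b=B(a)$, where

$$A(\bar s,b)=\frac{\bar s\langle\varrho\cosh b\varrho\rangle-\langle\varrho\sinh b\varrho\rangle}{\langle\cosh b\varrho\rangle-\bar s\langle\sinh b\varrho\rangle},\qquad B(a)=\frac{\langle\phi e^{a\phi}\rangle}{\langle e^{a\phi}\rangle}.$$

For all $\bar s,a,b\in[-1,1]$, the derivatives $-\partial_bA$ and $B'$ are variances of variables bounded by $1$. They lie in $[0,1]$, and $B'\gtrsim1$. The denominator of $A$ is at most $e$, so differentiation gives

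$$\partial_{\bar s}A\ge e^{-2}\iint\varrho(x)\cosh\big(b\varrho(x)-b\varrho(x')\big)\,d\lambda(x)\,d\lambda(x')\gtrsim d^{-3}.$$

The equation $b=B(A(\bar s,b))$ therefore has a unique solution $b(\bar s)$, and

$$b'(\bar s)=\frac{B'\,\partial_{\bar s}A}{1-B'\,\partial_bA}\gtrsim d^{-3}.$$

Draw the signs independently and uniformly. Reveal to the algorithm the sign of every cube that it queries, which can only help it. Given its transcript $\mathcal T$, including its internal randomness, the other signs remain independent and uniform. Hence

$$\mathbb E\operatorname{Var}(\bar s\mid\mathcal T)\ge\frac{2^d-n}{4^d}\ge\frac1{8n}.$$

A variance is half the mean squared difference of two independent copies. Thus $\operatorname{Var}(b(\bar s)\mid\mathcal T)\gtrsim d^{-6}\operatorname{Var}(\bar s\mid\mathcal T)$. The mean squared error, averaged over the signs, is therefore $\gtrsim1/(nd^6)$.

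(c) Take $K=\lceil28\kappa_1\log(2N)\rceil$. By (4.2), the estimate $\langle\phi,\nu_y\rangle$ has mean squared error $\lesssim1/N$. Since $|V^i|\le1$, each factor of (3.1) can be sampled exactly by rejection from its Gaussian, with acceptance probability at least $e^{-2}$. The expected number of evaluations is $\lesssim NKTJ\lesssim N\log^3(2N)$. Choose an even $N\asymp1+n/\log^3n$. □

## E Verification of Example 2.4

(a) Let $\mathcal G$ consist of the functions $L^{-1}e\cdot\nabla_xk(x,\cdot)$ and $L^{-1}e\cdot\nabla_yk(\cdot,y)$, for $|e|\le1$ and $x,y\in\mathcal X$. Put

$$\mathsf D(\mu,\mu')=\sup_{q\in\mathcal G}|\langle q,\mu-\mu'\rangle|.$$

These functions are $1$-Lipschitz, so $\mathsf D\le W_2$. Inequality (2.2) holds by construction, and the remainders in (2.3) vanish.

Each partial gradient vanishes somewhere in its own variable, so the functions in $\mathcal G$ are bounded by $\operatorname{diam}\mathcal X$. Discretizing $(e,x)$ and $(e,y)$ covers $\mathcal G$ by $(C/t)^{2d}$ uniform balls of radius $t\operatorname{diam}\mathcal X$, for $t\le1$. Symmetrization and Dudley's entropy bound [21, §§2.2–2.3] need only independence. They bound the expectation in Assumption 2.1 by

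$$\frac{C\operatorname{diam}(\mathcal X)^2}{n}\Big(\int_0^1\sqrt{2d\log(C/t)}\,dt\Big)^2\lesssim\frac{d\operatorname{diam}(\mathcal X)^2}n.$$

The two PL inequalities follow from (D.1).

(b) Let $\mathsf D(\mu,\mu')$ be the Hilbert norm of $\langle\varphi,\mu-\mu'\rangle$. Assumption 2.1 is the variance bound for a sum of independent vectors. Assumption 2.2 follows from the chain rule and Taylor's formula.

For a nonconvex-nonconcave example, we reduce to one feature, in the spirit of [2, 15]. Take $\mathcal X=\mathbb R/2\pi\mathbb Z$, $\varphi=\cos$, and $\tau_1=\tau_2=1$. Let $p_t\propto e^{t\cos}\lambda$ and

$$\mathcal I(a)=\min\{H(\mu):\langle\cos,\mu\rangle=a\},\qquad|a|<1.$$

The minimum is attained at $p_{\mathcal I'(a)}$. Choose $\zeta\in C_c^\infty(-1,1)$ such that $\mathcal I+\zeta$ is nonconvex and has a single critical point, which is nondegenerate. Set $\psi(a,b)=\zeta(a)-\zeta(b)+\epsilon ab$. For small $\epsilon$, every function $P_b=\mathcal I+\psi(\cdot,b)$ with $|b|\le1$ has the same properties.

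Let $H(\mu)<\infty$, $a=\langle\cos,\mu\rangle$, $b=\langle\cos,\nu\rangle$, and $t=-\partial_a\psi(a,b)$. Then

$$\mathrm{Gap}_1(\mu,\nu)=\mathrm{KL}(\mu\|p_{\mathcal I'(a)})+P_b(a)-\min P_b,$$

$$\mathrm{KL}(\mu\|p_t)=\mathrm{KL}(\mu\|p_{\mathcal I'(a)})+\mathrm{KL}(p_{\mathcal I'(a)}\|p_t).$$

We have $\mathcal I'(a)-t=P_b'(a)$. Hence $P_b(a)-\min P_b$ and $\mathrm{KL}(p_{\mathcal I'(a)}\|p_t)$ vanish only at the critical point, and both vanish there to exactly second order. As $|a|\to1$, both equal $\mathcal I(a)+O(1)$ and tend to infinity. By compactness, their ratio is bounded uniformly in $(a,b)$.

Thus $\mathrm{Gap}_1$ is at most a constant times $\mathrm{KL}(\mu\|p_t)$, and (D.1) gives the PL inequality. If $F_1(\cdot,\nu)$ were convex, its partial minimum $P_b$ would be convex, which it is not. The same argument applies to the second player.

(c) Put $\mu_t=(1-t)\mu+t\mu'$. The first remainder in (2.3) equals

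$$\int_0^1\langle V^1_{\mu_t,\nu}-V^1_{\mu,\nu},\mu'-\mu\rangle\,dt.$$

Its absolute value is at most $LW_2^2(\mu,\mu')$, by (2.2) and convexity of $W_2^2$. The second remainder is bounded in the same way.

For the dyadic partitions $\mathcal Q_j$ of $\mathcal X$, the bound of [24, Proposition 1] gives

$$W_2^2(\mu,\mu')\le C_{d,R}\Big(4^{-q}+\sum_{j=1}^q4^{-j}\sum_{A\in\mathcal Q_j}|\mu(A)-\mu'(A)|\Big).$$

For the two measures in Assumption 2.1, the inner sum has expectation at most $2^{jd/2}n^{-1/2}$. Choosing $q$ with $2^{qd}\le n<2^{(q+1)d}$ bounds the expectation of the right side by $C'_{d,R}\,n^{-2/d}$ when $d\ge5$. □
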